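# Learning to Admit in an $M/G/k/k+N$ Queueing System: The Price of Unobserved Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispatcher controls admission to an $M/G/k/k+N$ queue, earning a reward for each served job and paying for time spent in the system. It does not know the service distribution, and it sees only the arrival epochs and the number of jobs that each arrival finds. We determine its minimax regret over $n$ arrivals against the best history-dependent policy that has the same observations and knows the distribution. Without a waiting room the regret is of order $\sqrt n$. With one or more waiting places it is of exact order $n^{2/3}(\log n)^{-1/3}$. If Poisson probes raise the rate of queue-length readings to $\nu$, the order is $\sqrt n+n^{2/3}(\nu^2\log n)^{-1/3}$, uniformly in $\nu$. About $n^{1/4}$ Poisson probes per arrival are therefore needed to match continuous monitoring. In contrast, a constant number of probes per arrival, placed in pairs at many time scales, gives regret $O(\sqrt n\log n)$.

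## 1. Introduction

An admission controller has to look at its queue when a job arrives. Recording every departure takes additional monitoring, and a designer would like to know what that monitoring is worth when the service times have to be learned.

Adler, Moharrami and Subramanian (2022) studied learning without it. Their dispatcher sees an $M/M/k/k+N$ queue only at arrivals and learns whether to admit whenever there is room or never. They obtain regret guarantees comparable to those known under continuous observation. They leave open how to treat general service times, how to compete with the optimal policy when there is a waiting room, and how extra sampling changes the regret.

We answer these three questions together, in the minimax sense. With general service times the number of jobs is no longer a Markov state. A good decision depends on how long the current services have been running, which must be inferred from earlier readings. The dispatcher therefore has to learn a whole distribution, from data that show neither when a job left nor which job it was. Our contributions are as follows.

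**1. The minimax regret.** For all $k\ge1$ and $N\ge1$, and all values of the arrival rate, reward and holding cost, the minimax regret with Poisson readings at total rate $\nu$ satisfies

$$\mathcal R(n,\nu)\asymp \sqrt n+\frac{n^{2/3}}{(\nu^2\log n)^{1/3}}$$

(Theorems 1 and 2). Sampling only at arrivals thus costs a polynomial factor over the $\sqrt n$ regret of continuous monitoring.

**2. The timing of probes.** Pairs of probes at rate $\beta$, with dyadically spread spacings, give regret $O(\sqrt n(1+\beta^{-1/2}\log n))$ (Theorem 3). A probing rate of order $\log^2 n$ then gives $\sqrt n$ regret. Poisson probing needs a rate of order $n^{1/4}/\sqrt{\log n}$ for this.

**3. The role of the waiting room.** For $N=0$ the minimax regret is of order $\sqrt n$ without any probes (Theorem 4). The first waiting place changes the exponent.

### 1.1. Related Work

**Admission control.** Naor (1969) and Knudsen (1972) analyzed threshold policies for exponential service. Oz (2022) poses the problem of describing the optimal policy for a known general distribution when only the queue lengths at arrivals are seen. We compete with this policy without describing it.

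**Learning in queueing systems.** Cohen, Subramanian and Zhang (2024) learn Naor's threshold in a continuously observed $M/M/1$ queue, and propose general service times as a next step. Weber, Bušić and Zhu (2024) obtain square-root regret in a Markovian multi-class queue. Anselmi, Gaujal and Rebuffi (2023) do so in a partially observed Jackson network, with observed departures and a benchmark that uses only the current number of jobs. Chen, Hong and Liu (2023) learn static controls for an $M/GI/1$ queue. We know of no earlier regret bound against the history-dependent optimum with general service times and hidden departures. Our regret measures lost reward in the worst case, whereas that of Adler et al. compares admission counts on a fixed instance.

**Estimation from censored data.** The rate $(n\log n)^{-1/3}$ is due to Birgé (1999), for independent lifetimes with exogenous inspections; see also Groeneboom and Ketelaars (2011). We borrow his idea of weighting an observation interval by the reciprocal of its length. In our problem the lifetimes begin at hidden times, their ends are unlabeled, and the inspections drive the queue. Service distributions of uncontrolled queues have been estimated from queue lengths by Goldenshluger and Koops (2018), who also invert a convolution, and from workloads by Ravner (2023) and Jacobovic and Kobzantsev (2026). Our paired probes adapt the randomized dyadic decomposition used for range queries (Cormode, Kulkarni and Srivastava 2019). The lower bound uses Assouad's hypercube method (see Tsybakov 2009) and a perturbed test function in the spirit of Kushner (1984).

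### 1.2. Organization

Section 2 defines the model. Section 3 presents and analyzes the learning policy, and Section 4 proves the matching lower bound. Section 5 treats paired probes and the loss system. Section 6 concludes. Three technical proofs are in the appendices.

## 2. Problem Formulation

Jobs arrive at the epochs $0=t_0<t_1<\cdots$ of a Poisson process of rate $\lambda$. The system starts empty, has $k$ servers, and holds at most $K=k+N<\infty$ jobs. Service is first-come first-served, with i.i.d. service times of distribution $G$. Write $\bar G=1-G$.

Let $Q(t)$ be the number of jobs present. Arrival $i$ finds $N_i=Q(t_i-)$ jobs and is admitted ($A_i=1$) or blocked ($A_i=0$). If admitted, it has sojourn time $\sigma_i$. For a reward $R>0$ and a holding cost $c>0$, policy $\pi$ earns

$$V_n(\pi,G)=\mathbb E\sum_{i<n}A_i(R-c\sigma_i).$$

For $\nu\ge\lambda$, the dispatcher also reads $Q$ at the points of an independent Poisson process of rate $\nu-\lambda$, called *probes*. An *inspection* is an arrival or a probe. Let $\Pi_\nu$ be the class of randomized policies that use past actions and the times, types and counts of all inspections so far. Thus $\Pi_\lambda$ has the information structure of Adler et al.

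Fix constants $M_0,M_1,\dots$ and let

$$\mathcal G=\Big\{G:\ G(x)\le M_0x\ \text{ for } x\ge0,\quad \int x^q\,dG(x)\le M_q\ \text{ for } q=1,2,\dots\Big\}.$$

Atoms are allowed, and the proofs use only finitely many of the moments.

Let $\bar m(\mu)<k$ be the mean number of busy servers in the Erlang-B system with service rate $\mu$. Fix a root $\mu_0>c/R$ of

$$(\mu R-c)\big(k-\bar m(\mu)\big)=c. \tag{1}$$

A root exists because the left side is continuous, vanishes at $c/R$, and tends to infinity. We take the $M_q$ large enough that $\mathcal G$ contains every distribution with hazard rate in $[c/(2R),2\mu_0]$.

**Definition 1.** Let $V_n^*(G)=\sup_{\pi\in\Pi_\lambda}V_n(\pi,G)$. The regret of $\pi$ is $V_n^*(G)-V_n(\pi,G)$, and

$$\mathcal R(n,\nu)=\inf_{\pi\in\Pi_\nu}\ \sup_{G\in\mathcal G}\ \big[V_n^*(G)-V_n(\pi,G)\big].$$

The benchmark is the same for every $\nu$, so monitoring schemes are compared on one scale. The learner knows everything except $G$, including $n$. Constants $C,c_0,c_1,n_0$ and those in $O(\cdot)$ depend only on $\lambda,R,c,k,N$ and $\mathcal G$. We always assume $n\ge n_0$.

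**Cycles.** An arrival that finds the system empty starts a *cycle*, which lasts until the next such arrival. When studying one cycle, we restart the clock and the indices. The cycle has $\tau$ arrivals, of which $J$ are admitted. Admitted job $l=1,\dots,J$ has arrival epoch $a_l$, service time $S_l$, start epoch $B_l$ and departure epoch $D_l$. We have $B_l=a_l$ for $l\le k$, and in general

$$B_l=\max\{a_l,\ k\text{-th largest of }D_1,\dots,D_{l-1}\},\qquad D_l=B_l+S_l. \tag{2}$$

By induction, for fixed admission epochs, $D_l$ is nondecreasing in each service time, and it moves by at most the total absolute change in $S_1,\dots,S_l$.

Let $\mathcal F_t$ be the full history up to $t$, including the service times of all arrivals so far. Then $B_l$ and $D_l$ are $\mathcal F_{a_l}$-measurable. We often use *compensation* (PASTA): the expected sum of a predictable process over Poisson points equals its expected integral against their intensity.

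The following lemma, proved in Appendix A, controls cycles uniformly over policies.

**Lemma 1.** *Attach to the arrivals i.i.d. marks $S_i^*>0$ with all moments finite, and suppose each admitted job's service time is at most its mark. Let $\Theta$ be the first point of $[0,\infty)$ not covered by the intervals $[t_i,t_i+4KS_i^*)$. Put*

$$\Lambda_t=1+t\wedge\Theta+\sum_{t_i\le t\wedge\Theta}(1+S_i^*),\qquad \Xi=\Lambda_\infty .$$

*Whatever the decisions, all jobs of the cycle leave by time $\Theta$. In particular $\tau$, $J$ and $1+D_l$ are at most $\Xi$. For every integer $q\ge1$ and stopping time $\zeta$,*

$$\mathbb E\,\Xi^q\le C_q,\qquad \mathbb E[\Xi^q\mid\mathcal F_\zeta]\le C_q\Lambda_\zeta^q,$$

*where $\mathcal F_\zeta$ includes the marks so far, and $C_q$ depends only on $q,\lambda,K$ and bounds on the moments of the marks.*

Unless stated otherwise, the marks are the service times themselves.

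A *cycle rule* is a deterministic rule that admits the first arrival and then uses only the arrival epochs and counts of the current cycle. The total sojourn time in a cycle is $\int Q\,dt$. By compensation, the expected cycle reward divided by the expected number of arrivals is

$$\rho(\pi,G)=\frac{\mathbb E\sum_{i<\tau}(RA_i-cN_i/\lambda)}{\mathbb E\,\tau}. \tag{3}$$

Put $\rho(G)=\sup_\pi\rho(\pi,G)$, with the supremum over cycle rules. These ratios are bounded in absolute value by $R+cK/\lambda$.

For functions on $[0,\infty)$ we use the norms

$$\|f\|=\int_0^\infty(1+u)^2|f(u)|\,du,\qquad \|f\|_*^2=\int_0^\infty(1+u)^6f(u)^2\,du .$$

By Cauchy–Schwarz, $\|f\|\le\|f\|_*$.

## 3. Multi-server Queueing Model with Poisson Inspections

By discarding probes at random, we may assume $\lambda\le\nu\le n^{1/4}$ in this section. Set

$$h=n^{-1/2}+(n\nu^2\log n)^{-1/3},\qquad x_0=n^{-1/4}.$$

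Then

$$x_0^2\le h\le Cn^{-1/3},\qquad \nu x_0\le1,\qquad 1+\frac1{\nu^2h\log n}\le 2nh^2. \tag{4}$$

### 3.1. Proposed Minimum-Distance Dispatching Policy

#### 3.1.1. Derivation of the Estimate

We estimate $G$ from $2m$ cycles run under an arbitrary cycle rule, so that no cycles need to be set aside for exploration. After a cycle ends, we extend its arrival and probe processes with simulated independent Poisson points, at which the count is zero and nothing is admitted. The extended cycles are i.i.d.

**A stable convolution equation.** *Select* each inspection at a positive time independently with probability $\varepsilon$, and put $\eta=\varepsilon\nu$. Call a cycle *quiet* if all arrivals in $(0,T]$ are selected. This has probability $p_0=e^{-(1-\varepsilon)\lambda T}$.

Write $\mathbb E^\circ$ and $\mathbb P^\circ$ for expectation and probability given a quiet cycle. The conditioning just deletes the unselected arrivals in $(0,T]$. Hence the selected inspections remain Poisson with rate $\eta$, and the moments of $\Xi$ do not increase.

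Since $\mathbb P^\circ(J\ge2)\le\mathbb P^\circ(t_1<S_1)\le\varepsilon\lambda M_1+M_1/T$, we can fix constants $\varepsilon$ and $T$ such that

$$\mathbb E^\circ\sum_{l=2}^J(1+B_l)^2\le\big(\mathbb E^\circ\Xi^6\big)^{1/2}\,\mathbb P^\circ(J\ge2)^{1/2}\le\tfrac12 \tag{5}$$

for all rules and all $G\in\mathcal G$. Define

$$d(u)=\mathbb E^\circ\#\{l\ge1:D_l>u\},\qquad \alpha(u)=\mathbb E^\circ\#\{l\ge2:B_l>u\}.$$

For $u<0$, $\alpha(u)$ equals $\alpha_0=\mathbb E^\circ(J-1)$. A job's service time is independent of its admission and start epoch, so

$$d=\mathcal T_\alpha G,\qquad\text{where}\quad (\mathcal T_\alpha G')(u)=\bar G'(u)+\int\alpha(u-s)\,dG'(s). \tag{6}$$

This equation does not require matching departures to jobs.

**Locating an epoch between inspections.** For $u\ge0$, let $F_u(s)=\min\{1,(s-u)^+/h\}$, a smoothed version of $\mathbf 1\{s>u\}$. Let $p$ be the probability density $12/(x\log n)$ on $[n^{-1/3},x_0]$. Define

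$$\tilde F_u(s)=\int p(x)F_u(s-x)\,dx,\qquad \omega(x)=p(x)e^{\eta x}/\eta^2,$$

$$\psi_u(L,U)=\tilde F_u(U)-\tilde F_u'(U)/\eta+\omega(U-L)F_u'(L).$$

We omit the subscript when viewing such expressions as functions of $u$.

For an epoch $s\in\{B_l,D_l\}$ of job $l$, let $U(s)$ be the first selected inspection after $s$. Let $L^\circ(s)$ be the last selected inspection in $(a_l,s]$. If there is none, put $L^\circ(s)=a_l-Z_l$, where $Z_l$ is a simulated $\mathrm{Exp}(\eta)$ variable. Given $\mathcal F_{a_l}$, the variables $s-L^\circ(s)$ and $U(s)-s$ are independent and $\mathrm{Exp}(\eta)$.

Jobs start in order of admission, and $(Q(t)-k)^+$ of them are waiting at time $t$. The following statistic is therefore observable:

$$X^\alpha=\sum_{l=2}^J\psi\big(L^\circ(B_l),U(B_l)\big).$$

Departures are unlabeled, so $L^\circ(D_l)$ is not observable. We use instead the last selected inspection $L_l$ before $D_l$, with $L_l=-\infty$ and a zero $\omega$-term if there is none. This causes a bias, because the inspection $L_l$ may be the departing job's own arrival.

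To remove it, let $\mathcal S$ be the set of jobs whose arrival is selected and who start service at once. Let $\gamma=\int p(x)G(x)\,dx\le M_0x_0$. Given an estimate $\hat\gamma$, put

$$X^d=\sum_{l=1}^J\psi\big(L_l,U(D_l)\big)-\frac{\hat\gamma}{\eta}\sum_{l\in\mathcal S}F'(a_l).$$

The first sum depends only on the numbers of departures between selected inspections, so $X^d$ is observable.

**The estimate.** Let $\hat\gamma$ be the average of $\mathbf 1\{N_1=0\}\,p(t_1)e^{\lambda t_1}/\lambda$ over the first $m$ cycles, clipped to $[0,M_0x_0]$. Over the last $m$ cycles, average $X^d$, $X^\alpha$ and $J-1$, each multiplied by $\mathbf 1\{\text{quiet}\}/p_0$. Call the averages $\hat d$, $\hat\alpha$ and $\hat\alpha_0$, and set $\hat\alpha(u)=\hat\alpha_0$ for $u<0$.

Fix a countable subset of $\mathcal G$ that is dense for the distance $\|G-G'\|$. Let $\hat G$ be its first element that minimizes $\|\mathcal T_{\hat\alpha}G'-\hat d\|$ to within $1/n$.

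#### 3.1.2. The Learning Algorithm

> **Algorithm 1.** Input: $n$ and $h$. Let $\pi_0$ admit whenever there is room. For phases $j=0,1,\dots$:
>
> 1. Run $2^{j+1}$ cycles under $\pi_j$.
> 2. Compute $\hat G$ from these cycles, with $m=2^j$. Set $\hat\rho_j=\rho(\hat G)$, and choose a cycle rule $\pi_{j+1}$ with $\rho(\pi_{j+1},\hat G)\ge\hat\rho_j-1/n$.
> 3. If $\hat\rho_j<-nh\,2^{-j}$, stop and block all remaining arrivals.

Because $\hat G$ takes countably many values, the choices in Step 2 can be fixed in advance and are measurable.

### 3.2. Analysis

#### 3.2.1. Accuracy of the Estimate

**Lemma 2.** *Let $s\ge0$, and let $s-L$ and $U-s$ be independent $\mathrm{Exp}(\eta)$ variables. Then $\mathbb E\,\psi_u(L,U)=F_u(s)$ and $\mathbb E\|\psi(L,U)\|_*^2\le Cnh^2(1+s)^7$.*

*Proof.* Integration by parts gives $\mathbb E[\tilde F_u(U)-\tilde F_u'(U)/\eta]=\tilde F_u(s)$. The length $U-L$ has density $\eta^2xe^{-\eta x}$, and given that it equals $x$, $L$ is uniform on $[s-x,s]$. Hence

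$$\mathbb E[\omega(U-L)F_u'(L)]=\int p(x)\big(F_u(s)-F_u(s-x)\big)dx=F_u(s)-\tilde F_u(s).$$

This proves the first claim.

All three terms of $\psi_u$ vanish for $u\ge U$, and the third vanishes for $u\ge s$. The first is bounded by one. As a function of $u$, $\tilde F_u'(U)$ is a reflected convolution of $p$ with a probability density. Its squared $L^2$ norm is therefore at most $\int p^2\le C/(h\log n)$. Finally, $\int F_u'(L)^2du\le1/h$ and

$$\mathbb E\,\omega(U-L)^2=\eta^{-2}\int xp(x)^2e^{\eta x}dx\le \frac{C}{\nu^2\log n}.$$

The second claim follows from (4) and $\eta\ge\varepsilon\lambda$. ∎

**Lemma 3.** *Conditionally on $\hat\gamma$,*

$$\|\mathbb E^\circ X^\alpha-\alpha\|\le Ch,\qquad \|\mathbb E^\circ X^d-d\|\le C\big(h+|\hat\gamma-\gamma|\big),$$

*and $\mathbb E^\circ\|X^\alpha\|_*^2+\mathbb E^\circ\|X^d\|_*^2\le Cnh^2$.*

*Proof.* Let $X^\circ=\sum_l\psi(L^\circ(D_l),U(D_l))$. Lemma 2 and the bound $\|F(s)-\mathbf 1\{s>\cdot\}\|\le h(1+s)^2$ show that $X^\alpha$ and $X^\circ$ have bias at most $h\,\mathbb E^\circ\Xi^3$ for $\alpha$ and $d$, respectively. In either sum, the $l$-th term has mean squared $\|\cdot\|_*$-norm at most

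$$Cnh^2\,\mathbb E^\circ[\Xi^7;J\ge l]\le Cnh^2l^{-4}. \tag{7}$$

Minkowski's inequality then bounds the second moments of $X^\alpha$ and $X^\circ$ by $Cnh^2$.

It remains to compare $X^d$ with $X^\circ$. Let $E_l$ be the event that $(a_l,D_l]$ contains no selected inspection. Let $z_l\in[0,\infty]$ be the distance from $a_l$ back to the last selected inspection at or before it. With

$$Y_l(z)=\mathbf 1_{E_l}\,\omega\big(U(D_l)-a_l+z\big)F'(a_l-z),$$

we have

$$X^d-X^\circ=\sum_l\big(Y_l(z_l)-Y_l(Z_l)\big)-\frac{\hat\gamma}{\eta}\sum_{l\in\mathcal S}F'(a_l).$$

Integrating over the time to the first selected inspection after $a_l$ gives

$$\mathbb E^\circ[Y_l(z)\mid\mathcal F_{a_l}]=\frac{e^{\eta z}}{\eta}F'(a_l-z)\int_{D_l-a_l+z}^\infty p, \tag{8}$$

$$\mathbb E^\circ\big[\|Y_l(z)\|_*^2\mid\mathcal F_{a_l}\big]\le\frac{C(1+a_l)^6}{\eta^3h}\int_{S_l}^\infty p^2. \tag{9}$$

The service time $S_l$ is independent of $(\mathbf 1\{J\ge l\},a_l,B_l,z_l,Z_l)$. Also $\mathbb E\int_{S_l}^\infty p^2\le M_0\int xp(x)^2dx\le C/\log n$. By (9) and (4), $Y_l(z_l)$ and $Y_l(Z_l)$ satisfy the bound (7). So does the $l$-th correction term, because $\hat\gamma^2/h\le C$. This proves the second-moment claim.

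For $l\in\mathcal S$ we have $z_l=0$ and $D_l-a_l=S_l$. Since $\mathbb E\int_{S_l}^\infty p=\gamma$, (8) gives

$$\mathbb E^\circ\sum_{l\in\mathcal S}Y_l(z_l)=\frac\gamma\eta\,\mathbb E^\circ\sum_{l\in\mathcal S}F'(a_l).$$

The correction cancels this up to an error of norm $C|\hat\gamma-\gamma|$.

The right side of (8) vanishes unless $S_l$, $B_l-a_l$ and $z$ are all at most $x_0$. The mean of all the remaining terms therefore has norm at most

$$\frac{Cx_0}{\eta}\,\mathbb E^\circ\sum_l(1+a_l)^2\Big(\mathbf 1\{Z_l\le x_0\}+\mathbf 1\{0<z_l\le x_0\}+\mathbf 1\{0<B_l-a_l\le x_0\}\Big).$$

We bound the contributions of the three indicators to the expectation.

- The first is at most $C\eta x_0$, by the independence of $Z_l$.
- The second counts arrivals within $x_0$ after a selected inspection in $[0,\Theta]$. By compensation it is at most $\lambda x_0\,\eta\,\mathbb E^\circ\int_0^\Theta(2+s)^2ds\le C\eta x_0$.
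- By (2), the third counts arrivals within $x_0$ before the departure of a previously admitted job. It is at most $\lambda x_0\,\mathbb E^\circ\sum_l(1+D_l)^2\le Cx_0$.

The resulting bias is at most $Cx_0^2\le Ch$. ∎

**Proposition 1.** *For every cycle rule, $G\in\mathcal G$ and $m\le n$, we have $\mathbb E\|\hat G-G\|^2\le Cnh^2/m$.*

*Proof.* The summands defining $\hat\gamma$ have mean $\gamma$ and second moment at most $C\int xp(x)^2dx\le C$. So $\mathbb E(\hat\gamma-\gamma)^2\le C/m$. Put

$$\delta=\|\hat d-d\|+\|\hat\alpha-\alpha\|+|\hat\alpha_0-\alpha_0|.$$

Variances of independent terms add in the Hilbert norm $\|\cdot\|_*$. Lemma 3 therefore gives $\mathbb E\delta^2\le C(h^2+1/m+nh^2/m)\le Cnh^2/m$.

For $G'\in\mathcal G$, let $f=\bar G'-\bar G$, which vanishes on the negative half-line. Then $\mathcal T_\alpha G'-\mathcal T_\alpha G=f+\mathbb E^\circ\sum_{l\ge2}f(\cdot-B_l)$. Since $\|f(\cdot-B)\|\le(1+B)^2\|f\|$, (5) implies

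$$\|\mathcal T_\alpha G'-\mathcal T_\alpha G\|\ge\tfrac12\|G'-G\|.$$

Moreover,

$$\|\mathcal T_{\hat\alpha}G'-\mathcal T_\alpha G'\|\le\int\Big[(1+s)^2\|\hat\alpha-\alpha\|+(1+s)^3|\hat\alpha_0-\alpha_0|\Big]dG'(s)\le C\delta.$$

By (5), $\mathcal T_\alpha$ is continuous. Thus, by (6) and density, the infimum defining $\hat G$ is at most $C\delta$. Hence $\|\hat G-G\|\le2\|\mathcal T_\alpha\hat G-d\|\le C(\delta+1/n)$. ∎

#### 3.2.2. Finite-time Performance Analysis

Although cycle rules may be arbitrarily irregular, their values are uniformly Lipschitz in $G$. The proof is in Appendix A.

**Lemma 4.** *For every cycle rule $\pi$ and $G,G'\in\mathcal G$, $|\rho(\pi,G)-\rho(\pi,G')|\le C\|G-G'\|$.*

**Lemma 5.** $V_n^*(G)\le n\rho(G)^++C\sqrt n$.

*Proof.* Take a policy in $\Pi_\lambda$, condition on its randomization, and let it block from arrival $n$ on. Given the past, each cycle is either a single blocked arrival or is run by a cycle rule. Its conditional expected reward is thus at most $\rho(G)^+$ times its conditional expected number of arrivals.

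Let $\Xi_r$ be the variable of Lemma 1 for cycle $r$. The cycles that start before arrival $n$ contain at most $n+\max_{r\le n}\Xi_r$ arrivals, and $\mathbb E\max_{r\le n}\Xi_r\le(n\,\mathbb E\,\Xi^2)^{1/2}$. ∎

**Lemma 6.** *Let $h\ge n^{-1/2}$, and let $\rho$ satisfy $|\rho|\le C$ and $V_n^*(G)\le n\rho^++C\sqrt n$. Suppose that, when the phases are continued without stopping,*

$$\mathcal E_j=|\hat\rho_j-\rho|+|\rho(\pi_{j+1},G)-\rho|$$

*satisfies $\mathbb E\,\mathcal E_j^2\le Cnh^22^{-j}$ whenever $2^j\le n$. Then Algorithm 1 has regret $O(nh)$.*

*Proof.* Put $b=nh\ge\sqrt n$. All sums below are over $2^j\le n$. The hypothesis gives $\sum_j2^j\,\mathbb E\,\mathcal E_j\le Cb$.

Call a cycle *played* if it starts before arrival $n$ and before the algorithm stops. This is known when the cycle starts. Let $n'$ be the number of arrivals in played cycles. Truncating the last cycle changes the reward by at most $C\max_{r\le n}\Xi_r$, and every cycle has conditional mean length at most $C$. Hence

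$$V_n\ge\rho\,\mathbb En'-C\sum_j2^j\,\mathbb E\,\mathcal E_j-C\sqrt n\ge\rho\,\mathbb En'-Cb.$$

If $\rho>0$, then $n'\ge n$ unless the algorithm stops. Stopping after phase $j$ requires $\mathcal E_j>\rho+b2^{-j}$, so

$$n\rho\,\mathbb P(\text{stop})\le C\rho b^2\sum_j\frac{2^j}{(b+\rho2^j)^2}\le Cb.$$

The last step follows by splitting the sum at $2^j=b/\rho$.

If $\rho\le0$, suppose the last phase begun is $j+1$. Then at most $2^{j+3}$ cycles are played. The test after phase $j$ did not stop the algorithm, so $|\rho|2^j\le b+2^j\mathcal E_j$. Phase $0$ contributes only $O(1)$. Thus $|\rho|\,\mathbb En'\le C\big(b+\sum_j2^j\,\mathbb E\,\mathcal E_j\big)\le Cb$. ∎

**Theorem 1.** *For all $k\ge1$, $N\ge0$ and $\nu\ge\lambda$,*

$$\mathcal R(n,\nu)\le C\Big(\sqrt n+n^{2/3}(\nu^2\log n)^{-1/3}\Big).$$

*Proof.* Let $\nu\le n^{1/4}$ and take $\rho=\rho(G)$. Lemma 4 gives $\mathcal E_j\le C\|\hat G-G\|+1/n$. Proposition 1, applied conditionally on $\pi_j$, and Lemma 5 verify the hypotheses of Lemma 6. For $\nu>n^{1/4}$, thinning to rate $n^{1/4}$ gives regret $O(\sqrt n)$. ∎

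## 4. Lower Bound with a Waiting Room

### 4.1. Construction of Hard Instances

Let $N\ge1$ and write $\mu=\mu_0$. Equation (1) says that under $\mathrm{Exp}(\mu)$ service, the dispatcher is indifferent about filling the first waiting place. We first write down the corresponding relative values.

Let $\varpi_q\propto(\lambda/\mu)^q/q!$, $0\le q\le k$, be the Erlang-B stationary distribution, with mean $\bar m$. Put $g=(\mu R-c)\bar m$ and $e_0=0$, and define

$$e_{q+1}=\frac{\mu R-c}{\lambda\varpi_q}\sum_{i\le q}\varpi_i(\bar m-i)\quad(0\le q\le k),\qquad e_q=-\frac{c(q-k-1)}{k\mu}\quad(q\ge k+2).$$

Then $e_q>0$ for $1\le q\le k$, $e_{k+1}=0$, and $e_q<0$ for $q\ge k+2$. With $\Delta_q=R-e_q$,

$$g=-cq+\lambda e_{q+1}^++\mu(q\wedge k)\Delta_q,\qquad 0\le q\le K. \tag{10}$$

For $q\le k$ this follows from $\lambda\varpi_{q-1}=\mu q\varpi_q$. For $q>k$ it follows from (1), which reads $g=k(\mu R-c)-c$. Taking $q=k$ gives $e_k=c/(k\mu)$.

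We now perturb the exponential distribution. In this section $h$ is a small power of $1/2$. Let $\phi(x)=\frac{\mu}{4\pi}\sin(2\pi x)\mathbf 1_{[0,1]}(x)$. For $j=1,\dots,1/h$, let

$$I_j=[1+(j-1)h,\,1+jh],\qquad \phi_j(y)=h\,\phi\big((y-1)/h-j+1\big).$$

For $\theta\in\{-1,1\}^{1/h}$, define

$$w=\sum_j\theta_j\phi_j,\qquad \bar G_\theta(y)=\exp\big(-\mu y+w(y)\big).$$

The hazard rate $\mu-w'$ lies in $[\mu/2,3\mu/2]$, so $G_\theta\in\mathcal G$. Also $w=O(h)$, and the integral of $w$ over any interval is $O(h^2)$.

Whenever the hazard rate is at least $c/(2R)$, all jobs present leave before the next arrival with probability bounded below. Thus, under any policy,

$$\mathbb P(N_i=0)\ge c_0>0. \tag{11}$$

### 4.2. Analysis

Let $y_l(t)$ be the elapsed service time of job $l$. Put $W(t)=\sum_l w(y_l(t))$, where the sum is over jobs in service, and

$$\Gamma(\pi,\theta)=\mathbb E_\theta\sum_{i<n}\mathbf 1\{N_i=k\}\,A_i\,W(t_i-).$$

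The next lemma reduces the control problem to guessing the sign of $W$.

**Lemma 7.** *For small enough $h$, every $\theta$ and every $\pi\in\Pi_\nu$,*

$$V_n(\pi,G_\theta)\le ng/\lambda+e_k\,\Gamma(\pi,\theta)+O(1+nh^2).$$

*Equality holds if $\pi$ admits whenever $N_i<k$ and blocks whenever $N_i>k$.*

*Proof.* Work in the filtration that reveals departures only as they occur. Choose $v$ with $v(q-1)-v(q)=\Delta_q$, and put $\Phi=v(Q)+\Delta_QW$.

In state $q$, job $l$ departs at rate $\mu-w'(y_l)$. Since $w(0)=0$, its departure changes $\Phi$ by

$$\Delta_q+(\Delta_{q-1}-\Delta_q)W-\Delta_{q-1}w(y_l).$$

Between events, $\Phi$ moves at rate $\Delta_qW'=\Delta_q\sum_lw'(y_l)$. Apart from admissions, the drift of $\Phi$ is therefore

$$\mu(q\wedge k)\Delta_q+(\Delta_{q-1}-\Delta_q)\big(\mu(q\wedge k)-W'\big)W-\Delta_{q-1}\Big(\mu W-\sum_lw'(y_l)w(y_l)\Big).$$

After the first term, this is a linear combination of $W$, $(W^2)'$ and $(\sum_lw(y_l)^2)'$, with coefficients depending only on $q$. Each of the three integrates to $O(h^2)$ over an interval with no arrival or departure. At most $2n+1$ such intervals make up $[0,t_n)$.

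An admission in state $q$ changes $\Phi$ by $-\Delta_{q+1}+(e_q-e_{q+1})W$. The process $\Phi$ is bounded, and the first $n$ arrivals incur $O(1)$ expected holding cost after $t_n$. Apply Dynkin's formula on $[0,t_n)$, substitute (10), and use compensation on the term $\lambda e_{Q+1}^+$. This gives

$$V_n=\frac{ng}\lambda+\mathbb E\sum_{i<n}\Big[A_i\Big(e_{N_i+1}+(e_{N_i}-e_{N_i+1})W(t_i-)\Big)-e_{N_i+1}^+\Big]+O(1+nh^2).$$

Since $W=O(h)$, the bracket behaves as follows for small $h$.

- If $N_i>k$, it is at most zero, with equality when $A_i=0$.
- If $N_i=k$, it equals $e_kA_iW(t_i-)$.
- If $N_i<k$, it is at most $(e_{N_i}-e_{N_i+1})W(t_i-)$, with equality when $A_i=1$. By compensation and the bound on integrals of $W$, these terms have expected sum $O(1+nh^2)$. ∎

**Lemma 8.** $V_n^*(G_\theta)\ge ng/\lambda+c_1nh-C(1+nh^2)$ *for every $\theta$.*

*Proof.* Admit when $N_i<k$ and block when $N_i>k$. When $N_i=k$, admit if and only if $(N_{i-k},\dots,N_i)=(0,1,\dots,k)$ and $W(t_i-)>0$. On this pattern of counts, the elapsed service times are $t_i-t_{i-1},\dots,t_i-t_{i-k}$. So for known $\theta$ the policy belongs to $\Pi_\lambda$.

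Given $N_{i-k}=0$, the pattern occurs with elapsed times $y_1<\dots<y_k$ with density $\lambda^ke^{-\lambda y_k}\prod_l\bar G_\theta(y_l)$. This is bounded below when all $y_l\in[1,2]$. By (11), each $i\ge k$ contributes to $\Gamma$ at least a constant times

$$\int_{[1,2]^k}\Big(\sum_lw(y_l)\Big)^+dy\ \ge\ \int_1^2w^+=h\int\phi^+ .$$

The inequality is Jensen's, using $\int_1^2w=0$. Now apply Lemma 7. ∎

**Remark 1.** If a policy ignores the inspection times and has no probes, its potential decision is constant between events. Compensation then gives $\Gamma=O(1+nh^2)$. So for a fixed small $h$, every threshold policy has linear regret on $G_\theta$.

The *record* of a cycle lists the times, types and counts of its inspections, up to and including the arrival that ends it. Let $\theta^j$ be $\theta$ with coordinate $j$ flipped. Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The following lemma, proved in Appendix B, shows how little one cycle reveals about one sign.

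**Lemma 9.** *For every deterministic rule for running a cycle, possibly using probes, the laws of the record under $G_\theta$ and $G_{\theta^j}$ satisfy $d_H^2\le C\nu^2h^3\log(1/h)$.*

**Lemma 10.** *For every $\pi\in\Pi_\nu$, the average of $\Gamma(\pi,\theta)$ over $\theta$ is at most*

$$Cnh\Big(\sqrt{n\nu^2h^3\log(1/h)}+\sqrt h\Big).$$

*Proof.* Condition on the randomization of $\pi$, and let it block from arrival $n$ on. The first $n$ cycles then contain all admissions. The rule $\pi_r$ used in cycle $r$ is a function of the earlier records.

Multiply the conditional Hellinger affinities $1-d_H^2/2$ from Lemma 9 over cycles. This shows that the laws of the first $n$ records under $\theta$ and $\theta^j$ are within total variation distance

$$\delta=C\sqrt{n\nu^2h^3\log(1/h)}.$$

For a fixed rule $\pi'$, let $A(t)$ be the decision it would take if the next arrival came at time $t$. Define

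$$Y_j=\lambda\int_0^{t_\tau}\mathbf 1\{Q(t-)=k\}\,A(t)\sum_l\phi_j(y_l(t))\,dt,\qquad \Gamma_j(\pi',\theta)=\mathbb E_\theta Y_j,$$

with the sum over jobs in service. Compensation gives

$$\Gamma(\pi,\theta)=\sum_{r\le n}\sum_j\theta_j\,\mathbb E_\theta\Gamma_j(\pi_r,\theta).$$

Also $|Y_j|\le\lambda J\int|\phi_j|\le Ch^2J$, so $|\Gamma_j|\le Ch^2$.

Couple the service times under $\theta$ and $\theta^j$ by quantiles, and use their maximum as the mark in Lemma 1. A pair differs only if both values lie in $I_j$, which has probability $O(h)$. By Wald's identity, the two cycles differ with probability at most $Ch\,\mathbb E\,\Xi$. Cauchy–Schwarz now gives $|\Gamma_j(\pi',\theta)-\Gamma_j(\pi',\theta^j)|\le Ch^{5/2}$. Hence

$$\big|\mathbb E_\theta\Gamma_j(\pi_r,\theta)-\mathbb E_{\theta^j}\Gamma_j(\pi_r,\theta^j)\big|\le Ch^2(\delta+\sqrt h).$$

Pair $\theta$ with $\theta^j$ in the average, and sum over the $n/h$ pairs $(r,j)$. ∎

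**Lemma 11.** *For every $N\ge0$, a policy has regret at least $\sqrt n/C$ on some $G\in\mathcal G$, even if it is told the service times of all earlier arrivals.*

*Proof.* Let $G_\pm$ be exponential with means $(1\pm\delta)R/c$, where $\delta$ is small. Let $n_\pm$ be the expected numbers of admissions. A sojourn is at least a service time, so the policy earns at most $-R\delta n_+$ under $G_+$ and at most $R\delta n_-$ under $G_-$.

The benchmark is nonnegative under $G_+$. Under $G_-$ it is at least $c_0R\delta n$, by (11), since it can admit only into an empty system. The two regrets sum to at least $R\delta(c_0n+n_+-n_-)$.

Pinsker's inequality for $n$ service times gives $|n_+-n_-|\le Cn\delta\sqrt n$. Take $\delta$ to be a small multiple of $n^{-1/2}$. ∎

**Theorem 2.** *For all $k\ge1$, $N\ge1$ and $\nu\ge\lambda$,*

$$\mathcal R(n,\nu)\ge C^{-1}\Big(\sqrt n+n^{2/3}(\nu^2\log n)^{-1/3}\Big).$$

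*In particular, with Theorem 1, $\mathcal R(n,\lambda)\asymp n^{2/3}(\log n)^{-1/3}$.*

*Proof.* By Lemma 11 it suffices to prove the second term for $\nu\le n^{1/4}$. Let $h$ be the largest power of $1/2$ not exceeding $\kappa(n\nu^2\log n)^{-1/3}$, where $\kappa>0$ is fixed below. For large $n$ we have $\log(1/h)\le\log n$. By Lemmas 7, 8 and 10, the regret of any policy, averaged over $\theta$, is at least

$$nh\big(c_1-C\kappa^{3/2}-C\sqrt h\big)-C(1+nh^2).$$

Choose $\kappa$ with $C\kappa^{3/2}\le c_1/2$. Since $h\to0$ and $nh\to\infty$ uniformly in $\nu\in[\lambda,n^{1/4}]$, this is at least $c_1nh/4$ for $n\ge n_0$. ∎

**Remark 2.** A dispatcher that monitors continuously can simulate probes at any rate. By Theorem 1 and Lemma 11, its minimax regret is of order $\sqrt n$.

## 5. Paired Probes and the Loss System

### 5.1. Paired Probes

Two readings a short time apart are especially informative about fine features of $G$. Poisson probing rarely produces such pairs, but they can be scheduled.

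Given $\beta>0$, put $h=n^{-1/2}(1+\beta^{-1/2}\log n)$. We may assume $h<1/2$, since otherwise blocking everything has regret $O(nh)$. Let $j_0=\lceil\log_2(1/h)\rceil$. For each scale $j=0,\dots,j_0-1$, place probes at the points $t$ of an independent Poisson process of rate $\beta/j_0$. Follow each with a second probe at $t+X$, where $X$ is independent and uniform on $[0,2^{j+1}h]$. The total probing rate is $2\beta$.

**Theorem 3.** *For all $k\ge1$, $N\ge0$ and $\beta>0$, some policy using these probes has regret at most $C\sqrt n\,(1+\beta^{-1/2}\log n)$ for every $G\in\mathcal G$.*

*Proof.* Define selected arrivals and quiet cycles as in Section 3 with $\nu=\lambda$, and define $F_u$ with the present $h$. Let $F^0_u=F_u$ and $F_u^{j+1}(s)=\mathbb EF_u^j(s-X)$, with $X$ of scale $j$. As a function of $s-u$, $(F_u^j)'(s)$ is a probability density on $[0,\infty)$ bounded by $1/(2^jh)$.

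For a start or departure epoch $s$, put $U=U(s)$ and

$$\chi_u(s)=F_u^{j_0}(U)-\frac{(F_u^{j_0})'(U)}\eta+\frac{j_0}\beta\sum_{j<j_0}\ \sum_{\text{pairs of scale }j}(F_u^j)'(t)\,\mathbf 1\{t<s\le t+X\}.$$

Only pairs that begin within the cycle contribute. The sums $X^d=\sum_l\chi(D_l)$ and $X^\alpha=\sum_{l\ge2}\chi(B_l)$ depend only on the numbers of the cycle's departures and starts between readings. They are therefore observable when the cycle ends.

Under a cycle rule, the pairs are independent of the queue. By Campbell's formula, scale $j$ has mean $F_u^j(s)-F_u^{j+1}(s)$. Its variance in $\|\cdot\|_*$ is at most

$$\frac{j_0}\beta(1+s)^6\,\frac{\mathbb EX}{2^jh}=\frac{j_0}\beta(1+s)^6.$$

The first two terms of $\chi$ have total mean $F_u^{j_0}(s)$ and mean squared norm $O((1+s)^7)$. The means telescope and the scales are independent. Hence

$$\mathbb E^\circ[\chi_u(s)\mid s]=F_u(s),\qquad \mathbb E^\circ\big[\|\chi(s)\|_*^2\mid s\big]\le C(1+j_0^2/\beta)(1+s)^7\le Cnh^2(1+s)^7.$$

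The first paragraph of the proof of Lemma 3 now gives bias $O(h)$ and second moment $O(nh^2)$ for both statistics, with no correction term. Proposition 1 follows as before, and Lemmas 4–6 give regret $O(nh)$. ∎

### 5.2. No Waiting Room

**Theorem 4.** *If $N=0$, then $\mathcal R(n,\nu)\asymp\sqrt n$ uniformly in $\nu\ge\lambda$.*

*Proof.* Lemma 11 gives the lower bound. For the upper bound, $V_n$ equals $R-c\,\mathbb ES_1$ times the expected number of admissions.

The rule $\pi_0$ that admits whenever possible maximizes this number. To see this, assign service times in order of admission, and suppose $\pi_0$ admits each of its first $l-1$ jobs no later than another policy does. Those jobs also leave no later. When the other policy admits its $l$-th job, $\pi_0$ has therefore either done so already or has a free server.

As in Lemma 5, it follows that $V_n^*(G)\le n\rho^++C\sqrt n$ with $\rho=\rho(\pi_0,G)$. Run Algorithm 1 with $h=n^{-1/2}$ and $\pi_j=\pi_0$ throughout. Let $\hat\rho_j$ be the average of $RA_i-cN_i/\lambda$ over the arrivals of phase $j$.

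By (3) and Lemma 1, the cycle sums $\sum_{i<\tau}(RA_i-cN_i/\lambda-\rho)$ are i.i.d. with mean zero and bounded variance. Since $\tau\ge1$, we get $\mathbb E(\hat\rho_j-\rho)^2\le C2^{-j}$. Lemma 6 applies. ∎

## 6. Conclusions and Future Work

With general service times, observing a queue only at arrivals costs nothing in the order of the minimax regret for a loss system. With a waiting room, it raises that order from $\sqrt n$ to $n^{2/3}(\log n)^{-1/3}$. Poisson probes close the gap only at a polynomial probing rate, while paired probes close it at a polylogarithmic rate.

These guarantees are statistical. Step 2 of Algorithm 1 solves a partially observed planning problem, and we make no claim about its running time. Our constants depend on $k$ and $N$, and the case $N=\infty$ is not covered. We also do not know whether the logarithm in Theorem 3 is necessary for fixed $\beta$.

## Appendix A. Analysis of Cycles

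### A.1. Proof of Lemma 1

*Covering.* A job's sojourn is at most the sum of the service times of the at most $K$ jobs present just after its admission. So if $D_l-a_l>2KS_l$, some earlier job $l'$ present at $a_l$ has $S_{l'}\ge(D_l-a_l)/K>2S_l$. In that case $D_l\le D_{l'}+KS_{l'}$.

Repeat this step until reaching a job $l^*$ with $D_{l^*}-a_{l^*}\le2KS_{l^*}$. Service times more than double at each step, so

$$D_l\le D_{l^*}+2KS_{l^*}\le a_{l^*}+4KS_{l^*}.$$

Since $a_{l^*}\le a_l$, the stay $[a_l,D_l)$ lies in one of the covering intervals. The stays of a cycle cover $[0,\max_lD_l)$. Hence $\max_lD_l\le\Theta$.

*Moments.* The conditional bound is trivial on $\{\zeta\ge\Theta\}$. Otherwise put $s_0=\zeta$, and let $s_{j+1}$ be the largest right endpoint of the intervals of arrivals up to time $s_j$. Then $\ell_j=s_{j+1}-s_j$ is $\mathcal F_{s_j}$-measurable and $\ell_0\le4K\Lambda_\zeta$. Almost surely, $\Theta$ is the first $s_j$ with $\ell_j=0$.

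Given $\mathcal F_{s_{j-1}}$, count the arrivals in $(s_{j-1},s_j]$ whose intervals extend beyond $s_j+x$. This count is Poisson with mean at most $\lambda\int_x^\infty\mathbb P(4KS^*>y)\,dy$. So $\ell_j$ has bounded conditional moments, and it is positive with conditional probability at most some $\vartheta<1$. It vanishes if $\ell_{j-1}$ does. Therefore $\mathbb E[\ell_j^q\mid\mathcal F_\zeta]\le C_q\vartheta^{j-1}$ for $j\ge1$.

Given $\mathcal F_{s_j}$, the increment $\Lambda_{s_{j+1}}-\Lambda_{s_j}$ is $\ell_j$ plus a compound Poisson sum. Its $q$-th moment is at most $C_q(\ell_j+\ell_j^q)$. Minkowski's inequality gives the conditional bound. Taking $\zeta=0$ and then expectations gives the unconditional one. ∎

### A.2. Proof of Lemma 4

Run $\pi$ on the same arrivals under $G$ and $G'$. Give arrival $i$ a quantile-coupled pair of service times, with maximum $S_i^*$ and absolute difference $\delta_i$. Apply Lemma 1 with these marks. Since $y^2(y-x)\le y^3-x^3$ for $0\le x\le y$,

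$$\mathbb E[(1+S_i^*)^2\delta_i]\le3\|G-G'\|. \tag{12}$$

Let $X_t$ be the predictable indicator that the cycle has not ended, all earlier arrivals saw equal counts in the two systems, and the counts differ just before $t$. Up to such a time, the admissions agree. So $X_t=1$ only when $t$ lies between the two departure epochs of some job, and (2) gives

$$\int X_t\,dt\le\Xi\sum_{t_i\le\Theta}\delta_i .$$

The cycle sums in the numerator and denominator of (3) agree in the two systems unless $X_{t_i}=1$ for some $i$. In that case they differ by at most $C\Xi$. Use Lemma 1 at $t_i$, average over the new mark, and apply compensation:

$$\mathbb E\sum_iX_{t_i}\Xi\le C\,\mathbb E\sum_iX_{t_i}\Lambda_{t_i-}=C\lambda\,\mathbb E\int X_t\Lambda_{t-}\,dt\le C\sum_i\mathbb E[\Xi^2\delta_i;\,t_i\le\Theta].$$

Use Lemma 1 at $t_i$ once more, with $\Lambda_{t_i}\le\Lambda_{t_i-}(2+S_i^*)$ and $\Lambda_{0-}=1$. The event $\{t_i\le\Theta\}$ and the variable $\Lambda_{t_i-}$ are independent of the $i$-th pair. The last sum is therefore at most

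$$C\,\mathbb E[(1+S_0^*)^2\delta_0]\sum_i\mathbb E[\Lambda_{t_i-}^2;\,t_i\le\Theta]\le C\|G-G'\|\,\mathbb E\,\Xi^3,$$

by (12). Both the numerator and the denominator of (3) are thus Lipschitz. The denominator is at least one and the ratio is bounded, which proves the lemma. ∎

## Appendix B. Proof of Lemma 9

Write $G=G_\theta$, $G'=G_{\theta^j}$ and $I=I_j$. Let $P_m$ be the law of the record when the first $m$ admitted jobs have service distribution $G'$ and the others have $G$.

Lemma 1 applies to all these systems, with marks distributed as $3+\mathrm{Exp}(\mu/2)$. It still applies when $S_m$ is fixed at a value at most $3$. In particular, $P_m$ converges in total variation to the law under $G'$. By the triangle inequality for $d_H$, it suffices to prove

$$d_H^2(P_{m-1},P_m)\le Cm^{-4}\nu^2h^3\log(1/h). \tag{13}$$

**Step 1: the record confines $S_m$ to an interval.** Reveal the whole inspection process and all service times except $S_m$. This can only increase $d_H$. The record is now a function of $S_m$. Let $\mathcal C$ be the set of values that give the observed record. If $J<m$, then $\mathcal C=(0,\infty)$.

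Suppose $J\ge m$. Hold the recorded admission epochs fixed, and let $D_l(s)$ be the departure epoch given by (2) when $S_m=s$. It is nondecreasing and 1-Lipschitz in $s$, and constant if $l<m$.

Consider a job $l\ge m$ and an inspection $t>a_l$ in the record. The job is present at $t$ exactly when $s$ exceeds some threshold $s(l,t)\in[0,\infty]$. If this threshold is positive and finite, then $D_l(s(l,t))=t$.

By induction over inspections, a value $s$ reproduces the record exactly when it reproduces all the counts with these admissions. By monotonicity, this means that no threshold is crossed. Hence $\mathcal C$ is an interval whose endpoints $s_-<s_+$ are consecutive thresholds, or $0$ or $\infty$.

The likelihood ratio of the enlarged data is $G'(\mathcal C)/G(\mathcal C)$. The two distribution functions agree outside $I$ and differ by $O(h)$ on it. So the ratio is one unless $s_-$ or $s_+$ lies in $I$. The densities are comparable, and they are bounded below on $[0,3]$. When an endpoint lies in $I$, we therefore have

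$$\Big|\frac{G'(\mathcal C)}{G(\mathcal C)}-1\Big|\le C\min\Big\{1,\frac h{|\mathcal C|\wedge1}\Big\}.$$

Let $f(x)$ be the probability, in the system defining $P_{m-1}$, that an endpoint of $\mathcal C$ lies in $I$ and $|\mathcal C|\le x$. Bounding $d_H^2$ by the $\chi^2$-divergence gives

$$d_H^2(P_{m-1},P_m)\le Ch^2f(\infty)+C\sum_{x\in\{h,2h,4h,\dots,1/2\}}\frac{h^2}{x^2}f(x). \tag{14}$$

**Step 2: one endpoint.** For an interval $A\subset(0,\infty)$, put $\mathcal W(A)=\bigcup_{m\le l\le J}D_l(A)$. Each $D_l(A)$ is an interval of length at most $|A|$ that lies after $a_l$ and is $\mathcal F_{a_l}$-measurable. So $\mathcal W(A)$ is predictable.

An endpoint in $I$ requires an inspection in $\mathcal W(I)$. By compensation,

$$f(\infty)\le\nu h\,\mathbb E[J;J\ge m]\le C\nu hm^{-4}. \tag{15}$$

**Step 3: two nearby endpoints.** Let $h\le x\le1/2$, and let $I'$ be the $x$-neighborhood of $I$. Then $I'\subset[1/2,5/2]$ and $|I'|\le3x$.

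The event defining $f(x)$ requires $S_m\in I'$, which has probability $O(x)$. Condition on such a value of $S_m$. Both endpoints of $\mathcal C$ lie in $I'$, so they are the thresholds of two different pairs $(l,t)$ and $(l',t')$. There are two cases.

*Case $t\ne t'$.* There is an inspection in $\mathcal W(A)$ and a later one in $\mathcal W(A')$, where $(A,A')$ is $(I,I')$ or $(I',I)$. Given the history at the earlier inspection, say $t$, the expected number of later inspections in $\mathcal W(A')$ is at most

$$\nu|A'|\,\mathbb E[J\mid\mathcal F_t]\le C\nu|A'|\Lambda_t .$$

Average over a possible new mark at $t$ and apply compensation again. The probability of this case is at most

$$C\nu^2|A||A'|\,\mathbb E[\Xi^2;J\ge m]\le C\nu^2hx\,m^{-4}.$$

*Case $t=t'$.* The two jobs differ, say $m\le l<l'$. Their thresholds lie on either side of $S_m$ and are at most $x$ apart. The Lipschitz property then puts their actual departure epochs within $x$ of each other.

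The service time $S_{l'}$ has a bounded density, and it is independent of the admission of $l'$, of $B_{l'}$ and of $D_l$. Given that $l'$ is admitted, this coincidence thus has probability $O(x)$.

In addition, an inspection after $a_{l'}$ must fall in $D_l(I)\cup D_{l'}(I)$. Given $\mathcal F_{a_{l'}}$, this has probability at most $2\nu h$. Summing over pairs of jobs, the probability of this case is at most

$$C\nu hx\sum_{l'>m}l'\,\mathbb P(J\ge l')\le C\nu hx\,m^{-4}.$$

Since $\nu\ge\lambda$, the two cases and the factor $O(x)$ for $S_m\in I'$ give $f(x)\le C\nu^2hx^2m^{-4}$. Each of the $\log_2(1/h)$ terms of the sum in (14) is therefore at most $C\nu^2h^3m^{-4}$. Together with (15), this proves (13). ∎
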